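\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Risk}{\mathcal R}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Sharp Curse of Horizon for Dynamic Infinitesimal Policy Effects\\
with an Unknown Baseline Policy and an Expanding Latent State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic infinitesimal policy effects (IPEs) have an oracle variance that is at most cubic in the horizon $T$, even if the state is unobserved. We ask whether feasible estimators can also avoid a curse of horizon when the baseline policy is unknown. We study binary actions in systems driven by an $m$-dimensional latent state, whose unknown time-varying updates are $\Lambda$-Lipschitz in the state and $s$-smooth in $d$ covariates. For every $\Lambda>1$ and all horizons above a fixed constant, we determine the minimax error for the undiscounted IPE up to constant factors, jointly in $T$ and the sample size. A small fixed error takes order $\Lambda^{(m+d/s)T}$ trajectories, whereas polynomially many suffice when $\Lambda\le1$. Under mild discounting and long horizons, the obstruction appears as an arbitrarily slow polynomial rate, which we also determine. Finally, we construct a scalar system that mixes in one step and has an IPE of order $T$, yet exponentially many trajectories are needed to learn its sign. One trajectory would do if the policy were known.
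\end{abstract}

\section{Introduction}

Evaluating a new dynamic policy from observational data is hard over long horizons. Without an observed Markov state, the efficient variance can be exponential in the horizon $T$ \citep{kallus}. \citet{lai} propose a more modest target, the infinitesimal policy effect (IPE), which is the derivative of welfare along a small modification of the baseline policy. They identify it under sequential unconfoundedness and construct a doubly robust estimator, called ASRW. Its oracle variance is $O(T^3)$, and is bounded uniformly in $T$ under discounting. This suggests that IPEs let an analyst avoid both the Markov assumption and the curse of horizon.

Their guarantee for the feasible estimator holds at fixed $T$, and they point out that nuisance estimation brings further dependence on the horizon. With unrestricted nuisances no uniform guarantee is possible even for $T=1$ \citep{ritov}. The relevant question concerns systems like those that motivate IPEs, where the past acts through a low-dimensional state, such as a reference price, that the analyst does not record. If every single step of such a system is regular, do polynomially many trajectories suffice?

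We answer this question for binary actions and a state that is updated recursively from the observations. Suppose the state has dimension $m$, and the policy and the transition kernel are Lipschitz in it. Suppose each unknown update is $\Lambda$-Lipschitz in the state and $s$-smooth in $d$ new covariates. For $\Lambda>1$ and $n$ trajectories, put
\[
\alpha=m+\frac ds,\qquad T_n=\frac{\log n}{\alpha\log\Lambda}.
\]
For all $T$ above a fixed constant, we show that the minimax absolute error for the undiscounted IPE is, up to constant factors,
\begin{equation}\label{eq:intro}
\frac{T^{3/2}}{\sqrt n}+
\begin{cases}
(\Lambda^{\alpha T}/n)^{2/(2+\alpha)},& T\le T_n,\\[1mm]
(1+T-T_n)^{3/2},& T>T_n.
\end{cases}
\end{equation}
The first term shows that the cubic variance bound of \citet{lai} has the optimal order. The second shows that no estimator achieves a small fixed error with fewer than order $\Lambda^{\alpha T}$ trajectories. The rate is attained by an ASRW estimator that discards the contributions of all actions after period $\lceil T_n\rceil$. Expansion is the dividing line, since polynomially many trajectories suffice when $\Lambda\le1$.

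Two familiar remedies for long horizons do not remove the difficulty. With a fixed discount factor $\gamma$ close to one and $T\ge T_n$, the minimax error is of order $n^{-\log(1/\gamma)/(\alpha\log\Lambda)}$, although the oracle error is $O(n^{-1/2})$. An exponential lower bound also holds for a scalar state that mixes in one step.

\subsection{Related Work}

\citet{hu} obtain minimax rates for off-policy evaluation in mixing partially observed systems with a known behavior policy, and raise the case of an unknown policy as a topic for further work. \citet{johari} study policy-gradient estimation under mixing in randomized experiments. \citet{jajoo} and \citet{luo} prove exponential lower bounds for off-policy evaluation with few latent states. Their logging policies are known, and their target policies are at a fixed distance from them. Such constructions do not give exponential bounds for IPEs, because with a known policy and overlap, weighting already has polynomial variance.

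Hiding a confounder in a random function of observed covariates goes back to \citet{ritov} and \citet{robins09}. Products of nuisance errors are known to be unavoidable in structure-agnostic models \citep{bkw,jin}; see \citet{husl} for a recent refinement. These results concern static problems and take the complexity or accuracy of the nuisances as given. Here the regularity of each step is fixed, and the difficulty has to be generated by the dynamics.

The closest work on that mechanism is \citet{sonoda}. They give a layerwise covering bound for compositions of Lipschitz maps, whose argument we use for our upper bound. They also show that expanding layers acting on a memory of stored symbols can have entropy exponential in the depth. Large entropy does not by itself make a scalar functional hard to estimate. Our lower bounds apply to every estimator of the IPE, and hold with a one-dimensional state.

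Our model is observation-driven in the sense of \citet{cox}; see also the information states of \citet{subramanian}. The upper bound follows the debiased machine learning argument of \citet{dml}. The lower bounds borrow sums of random table entries and a peeling argument from hashing \citep{pagh,patrascu}, a second-moment calculation of the type used for spiked tensors \citep{montanari}, and Riesz products \citep{zygmund}.

\section{Infinitesimal Policy Effects with a Recursive State}
\label{sec:setup}

We observe $n\ge2$ independent copies of a trajectory $(X_t,A_t,Y_t)_{t=1}^T$, with covariates $X_t\in\mathcal X=[-1,1]^d$, actions $A_t\in\{-1,1\}$ and outcomes $Y_t\in[-1,1]$. Let $S_t$ collect everything observed before $A_t$. We assume consistency and sequential unconfoundedness, so counterfactual laws follow the $g$-formula \citep{robins86}. In all systems constructed below, actions are drawn given $S_t$ using fresh randomness, so these assumptions hold.

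We consider the perturbation that, in each period, replaces the action by $1$ with probability $\varepsilon$. This is an action swap in the terminology of \citet{lai}. For $\gamma\in(0,1]$, the IPE $\Theta$ is the right derivative at zero of $\E_\varepsilon[\sum_k\gamma^{k-1}Y_k]$. The perturbed law has likelihood ratio $\prod_t(1+\varepsilon H_t)$, where
\[
H_t=\frac{\mathbf1\{A_t=1\}}{\Pr(A_t=1\mid S_t)}-1,\qquad \E[H_t\mid S_t]=0.
\]
Differentiating recovers their forward representation,
\begin{equation}\label{eq:ipe}
\Theta=\sum_{t=1}^T\sum_{k=t}^T\gamma^{k-1}\E[H_tY_k].
\end{equation}
We write $\kappa_j=\sum_{i=0}^{j-1}\gamma^i$ for the effective length of $j$ periods, with $\kappa_0=0$.

To specify a model, fix a metric space $(\mathcal U,\rho)$, a point $u_0\in\mathcal U$ and a constant $L\ge7$. Fix also a class $\mathcal F$ of maps $\mathcal U\times\{-1,1\}\times\mathcal X\to\mathcal U$, each $\Lambda$-Lipschitz in its first argument.

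\begin{assumption}[Recursive state]\label{as:state}
There are $f_1,\ldots,f_T\in\mathcal F$ such that, with $U_0=u_0$, $A_0=1$ and
\[
U_t=f_t(U_{t-1},A_{t-1},X_t),
\]
the baseline policy and the transitions satisfy
\[
\Pr(A_t=1\mid S_t)=e_t(U_t),\qquad (Y_t,X_{t+1})\mid S_t,A_t\ \sim\ P_t(\cdot\mid U_t,A_t).
\]
Here $e_t:\mathcal U\to[1/4,3/4]$ is $L$-Lipschitz, and $u\mapsto P_t(\cdot\mid u,a)$ is $L$-Lipschitz in total variation.
\end{assumption}

The analyst knows the model, but not $f_t$, $e_t$, $P_t$ or the law of $X_1$. The state is therefore an unknown function of the observed history. Let $\Lip_B$ be the class of $B$-Lipschitz functions from $\mathcal U$ to $[-1,1]$, and let $\mathcal N(\eta,\cdot)$ denote covering numbers in the uniform distance.

\begin{assumption}[One-step complexity]\label{as:entropy}
There are $\alpha,C_0>0$ such that, for all $0<\eta\le1$ and $B\ge1$,
\[
\log\mathcal N(\eta,\mathcal F)\le C_0\eta^{-\alpha},\qquad
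\log\mathcal N(\eta,\Lip_B)\le C_0(B/\eta)^\alpha.
\]
\end{assumption}

For $s>0$ and $j=\lceil s\rceil-1$, let $\|g\|_{C^s}$ be the largest of the uniform norms of the partial derivatives of $g$ of order at most $j$ and the $(s-j)$-H\"older constants of those of order $j$.

\begin{example}[\textbf{Nonparametric updates}]\label{ex:cube}
Let $\mathcal U=[-1,1]^m$ with the maximum norm, and let $u_0=0$. The class $\mathcal F$ contains all maps that are $\Lambda$-Lipschitz in $u$ and for which every coordinate of every $f(u,a,\cdot)$ has $C^s$ norm at most $L$.
\end{example}

\begin{example}[\textbf{A driven doubling map}]\label{ex:circle}
Let $\mathcal U=\mathbb R/\mathbb Z$ and $u_0=0$. The class $\mathcal F$ contains the maps $f(u,a,x)=2u+g(x)\bmod1$ with $\|g\|_{C^s}\le L$. Here $\Lambda=2$.
\end{example}

\begin{lemma}[Complexity of the examples]\label{lem:examples}
Assumption~\ref{as:entropy} holds with $\alpha=m+d/s$ in Example~\ref{ex:cube}, and with $\alpha=\max\{1,d/s\}$ in Example~\ref{ex:circle}.
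\end{lemma}

We study the minimax error
\[
\Risk(n,T,\gamma)=\inf_{\widehat\Theta}\sup_P\E_P|\widehat\Theta-\Theta(P)|,
\]
where the supremum is over all systems satisfying Assumption~\ref{as:state}. Positive constants $c,C$, including those implicit in $\asymp$, may depend on $\Lambda,L,\alpha,C_0,m,d,s$. They never depend on $n$ or $T$, and depend on $\gamma$ only when we say that $\gamma$ is fixed.

\section{Minimax Estimation}
\label{sec:minimax}

We begin with what can be achieved. Let $\mu_{t,k}(S_t)=\E[Y_k\mid S_t,A_t=1]$ for $t\le k$, and regard $e_t$ also as a function of $S_t$. Define
\begin{equation}\label{eq:delta}
\delta_t=\min\bigl\{1,(D_t/n)^{1/(2+\alpha)}\bigr\},\qquad
D_t=\begin{cases}\Lambda^{\alpha t},&\Lambda>1,\\ t^{1+2\alpha},&\Lambda\le1.\end{cases}
\end{equation}

\begin{lemma}[Nuisance estimation]\label{lem:nuisance}
Under Assumptions~\ref{as:state} and~\ref{as:entropy}, there are least-squares estimators $\widehat e_t\in[1/4,3/4]$ and $\widehat\mu_{t,k}\in[-1,1]$ which, trained on at least $n/3$ trajectories, satisfy
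\[
\E\|\widehat e_t-e_t\|_2^2\le C\delta_t^2,\qquad
\E\|\widehat\mu_{t,k}-\mu_{t,k}\|_2^2\le C\delta_k^2 .
\]
The norms are taken under the baseline law of $S_t$.
\end{lemma}

Split the sample into two nearly equal folds, and score each trajectory with nuisances trained on the other fold. With $\widehat H_t=\mathbf1\{A_t=1\}/\widehat e_t(S_t)-1$, set
\begin{equation}\label{eq:est}
\widehat\Theta_r=\frac1n\sum_{i=1}^n\sum_{t=1}^r\sum_{k=t}^T\gamma^{k-1}\widehat H_{i,t}\{Y_{i,k}-\widehat\mu_{t,k}(S_{i,t})\}.
\end{equation}
For our perturbation the ASRW score of \citet{lai} simplifies to this form, so $\widehat\Theta_T$ is their estimator. Taking $r<T$ estimates the contribution of later actions by zero.

\begin{theorem}[Error of truncated ASRW]\label{thm:upper}
Under Assumptions~\ref{as:state} and~\ref{as:entropy}, for every $1\le r\le T$,
\begin{equation}\label{eq:upper}
\E|\widehat\Theta_r-\Theta|\le C\left\{\frac{\kappa_T^{3/2}}{\sqrt n}
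+\sum_{t=1}^r\sum_{k=t}^T\gamma^{k-1}\delta_t\delta_k+\gamma^r\kappa_{T-r}^{3/2}\right\}.
\end{equation}
\end{theorem}

When $\Lambda>1$, this bound is exponential in the horizon because learning the state requires learning the first few updates to exponential precision. One could hope that a scalar target can be estimated without learning the state. The next result rules this out.

\begin{theorem}[Lower bound]\label{thm:lower}
In Example~\ref{ex:cube} with $\Lambda>1$, let $\alpha=m+d/s$ and $T_0=m+3+\lceil ms/d\rceil$. For all $n\ge2$, $T\ge T_0$ and $\gamma\in(0,1]$,
\[
\Risk(n,T,\gamma)\ge c\left\{\frac{\kappa_T^{3/2}}{\sqrt n}
+\max_{T_0\le t\le T}\gamma^{t-1}\delta_t^2\,\kappa_{T-t+1}^{3/2}\right\}.
\]
The first term remains a lower bound if the baseline policy is known and the state is observed.
\end{theorem}

In the proof, the first few updates write a sign into the state at an exponentially small amplitude. At this amplitude, smoothness allows the sign to be a product of entries from exponentially large random tables. Expansion then magnifies the sign until it drives both actions and outcomes. The sign is a function of the recorded covariates, but the sample is nearly distributed as if it were an unmeasured confounder. Using a product of several tables matters for the exponent. With a single table, pairs of units sharing an entry could expose the confounder once $n$ exceeded the square root of the table size.

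The two bounds match. Let $\gamma_*=\Lambda^{-2\alpha/(2+\alpha)}$, and recall that $T_n=\log n/(\alpha\log\Lambda)$.

\begin{theorem}[Minimax rate]\label{thm:main}
In the setting of Theorem~\ref{thm:lower}, let $r=\min\{T,\lceil T_n\rceil\}$ and fix $\gamma_0\in(\gamma_*,1]$. Uniformly over $n\ge2$, $T\ge T_0$ and $\gamma\in[\gamma_0,1]$,
\begin{equation}\label{eq:main}
\Risk(n,T,\gamma)\asymp\frac{\kappa_T^{3/2}}{\sqrt n}+\gamma^r\delta_r^2\,\kappa_{T-r+1}^{3/2},
\end{equation}
with constants that may also depend on $\gamma_0$. For fixed $\gamma<\gamma_*$, the rate is instead $n^{-1/2}+n^{-2/(2+\alpha)}$. In both cases $\widehat\Theta_r$ attains it.
\end{theorem}

Setting $\gamma=1$ gives \eqref{eq:intro}. Hence the number of trajectories needed for any sufficiently small fixed error is of exact order $\Lambda^{\alpha T}$. By comparison, if the baseline policy is known, importance sampling evaluates any target policy to fixed accuracy from $O(T^24^T)$ trajectories. When $\Lambda^\alpha>4$, the infinitesimal problem with an unknown baseline is thus exponentially harder than the global problem with a known one.

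For fixed $\gamma\in(\gamma_*,1)$ and $T\ge\max\{T_0,T_n\}$, the theorem gives
\[
\Risk(n,T,\gamma)\asymp n^{-1/2}+n^{-\log(1/\gamma)/(\alpha\log\Lambda)}.
\]
For example, with $m=1$, $d=s$, $\Lambda=1.1$ and $\gamma=0.99$, the best possible rate is about $n^{-0.053}$.

The lower bound combines an unknown policy, an unobserved state and expansion. Removing any one of them restores polynomial dependence on the horizon.

\begin{proposition}[Three ways to avoid the curse]\label{prop:escape}
Consider Example~\ref{ex:cube} with $\gamma=1$.
\begin{enumerate}
\item[(i)] If the baseline policy is known as a function of the history, the minimax error is at most $CT^{3/2}n^{-1/2}$.
\item[(ii)] If the states are observed, it is at most $CT^2n^{-1/(2+m)}$.
\item[(iii)] If $\Lambda\le1$, it is at most $C\{T^{3/2}n^{-1/2}+(T^{3+3\alpha}/n)^{2/(2+\alpha)}\}$.
\end{enumerate}
\end{proposition}

\section{An Example That Mixes in One Step}
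\label{sec:example}

The systems used for Theorem~\ref{thm:lower} have discrete covariates and retain information for many periods. An exponential lower bound needs neither feature.

In Example~\ref{ex:circle}, let each $X_t$ be uniform on $\mathcal X$, independently of the past, and let
\[
U_t=2U_{t-1}+g_t(X_t)\bmod1,\qquad g_t(x)=x_1\ \text{ for } t\ge3 .
\]
Fix $3\le t_0\le T$. Before period $t_0$, actions and outcomes are independent fair signs. From period $t_0$ on, for a parameter $\sigma\in\{-1,1\}$,
\begin{equation}\label{eq:mixing}
\Pr(A_t=a,Y_t=y\mid S_t)=\frac14\left\{1+\frac{a-\sigma y}2\cos(2\pi U_t)\right\},\qquad a,y\in\{-1,1\}.
\end{equation}
Everything is known except $\sigma$ and the functions $g_1,g_2$, which have $C^s$ norm at most $L$. For $t\ge3$ and under any policy, $U_t$ is uniform and independent of all earlier periods. Actions have no carryover effects.

\begin{theorem}[The sign of the IPE]\label{thm:mixing}
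These systems satisfy Assumption~\ref{as:state}, and for $\gamma=1$,
\[
\Theta=\sigma\,(2/\sqrt3-1)(T-t_0+1).
\]
There is $c>0$, depending only on $d$ and $s$, such that whenever $n\le c\,2^{t_0d/s}$, every rule for guessing the sign of $\Theta$ errs with probability at least $0.48$ for some $(\sigma,g_1,g_2)$.
\end{theorem}

With $t_0=\lceil T/2\rceil$, the effect is of order $T$ and its sign requires exponentially many trajectories. If the policy were known, the statistic $\sum_tH_tY_t$ from one trajectory would have mean $\Theta$. Its terms are independent, so its variance is at most $3T$, and it has the correct sign with probability $1-O(1/T)$.

The exponent is again sharp when $d\ge s$. Taking $t_0=T$ shows that order $2^{Td/s}$ trajectories are necessary for a small fixed error, and Theorem~\ref{thm:upper} shows that this order suffices throughout Example~\ref{ex:circle}.

\section{Discussion}

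Passing to infinitesimal effects removes the exponential variance of importance weights. It does not remove the need to adjust for confounding, and we have found the exact cost of that adjustment for recursive states with expanding updates. The cost is governed by how errors in the state propagate along a given sequence of observations. A state can mix at once in distribution and still amplify such errors. In observational applications, a horizon guarantee for an IPE therefore needs an argument beyond low dimension and mixing, such as logged propensities, a recorded state or nonexpansive updates.

Our results are worst-case statements for binary actions and time-varying dynamics. The estimators search over finite nets and are not computationally efficient. We do not claim that the polynomial bounds in Proposition~\ref{prop:escape}(ii) and (iii) are sharp. The exact dependence on $T$ at $\Lambda=1$, and the rate for time-homogeneous systems, remain open.

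\appendix
\section{Proof of technical results}

\subsection{Proof of Lemma~\ref{lem:examples}}

We use the classical multiscale argument \citep{lorentz}. In Example~\ref{ex:cube}, fix an action and a coordinate $g(u,x)$ of an update. For $j\ge0$, partition $\mathcal U\times\mathcal X$ into at most $C2^{j\alpha}$ boxes with sides at most $2^{-j}$ in $u$ and $2^{-j/s}$ in $x$. On each box, freeze $u$ and take a Taylor polynomial in $x$. This gives $g_j$ in a fixed linear space of dimension at most $C2^{j\alpha}$, with $\|g-g_j\|_\infty\le C2^{-j}$.

With $g_{-1}=0$, the increment $g_j-g_{j-1}$ lies in a ball of radius $C2^{-j}$ and dimension at most $C2^{j\alpha}$. For $j\le J$, cover this ball at radius $2^{j-2J}$. Summing the centers approximates $g$ within $C2^{-J}$, and the logarithm of the number of sums is at most
\[
C\sum_{j=0}^J2^{j\alpha}(J-j+1)\le C2^{J\alpha}.
\]
There are $2m$ pairs of an action and a coordinate, and centers can be moved into $\mathcal F$ by doubling the radius. This proves the bound for $\mathcal F$.

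The same argument without $x$, applied to functions divided by $B$, gives $\log\mathcal N(\eta,\Lip_B)\le C(B/\eta)^m$. It covers the circle with $m=1$. The argument without $u$ gives the bound $C\eta^{-d/s}$ for the updates in Example~\ref{ex:circle}. \qed

\subsection{Proof of Lemma~\ref{lem:nuisance}}

If $\Lambda<1$, replace it by $1$.

\paragraph{Step 1. Regularity of the regressions.}
Set $Q_{k,k}(u,a)=\int y\,P_k(dy,dx\mid u,a)$, and recursively
\begin{align*}
V_{t,k}(u)&=e_t(u)Q_{t,k}(u,1)+\{1-e_t(u)\}Q_{t,k}(u,-1),\\
Q_{t,k}(u,a)&=\int V_{t+1,k}\bigl(f_{t+1}(u,a,x)\bigr)\,P_t(dy,dx\mid u,a),\qquad t<k.
\end{align*}
These functions are bounded by one, and $\mu_{t,k}(S_t)=Q_{t,k}(U_t,1)$. The function $Q_{k,k}$ is $2L$-Lipschitz in $u$. If $Q_{t+1,k}$ is $B$-Lipschitz, then $V_{t+1,k}$ has Lipschitz constant at most $B+2L$, and $Q_{t,k}$ at most $\Lambda(B+2L)+2L$. Hence $Q_{t,k}(\cdot,1)\in\Lip_{B_{k-t}}$, where $B_j=2L(1+\Lambda)\sum_{i=0}^j\Lambda^i$.

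\paragraph{Step 2. Covering numbers.}
Let $\mathcal G_{t,k}$ contain the functions $S_t\mapsto Q(U_t)$, where $Q\in\Lip_{B_{k-t}}$ and $U_t$ is generated by any $f_1,\ldots,f_t\in\mathcal F$. Then $\mu_{t,k}\in\mathcal G_{t,k}$ and $e_t\in\mathcal G_{t,t}$.

Changing each $f_j$ by at most $\eta_j$ changes $U_t$ by at most $\sum_j\Lambda^{t-j}\eta_j$. Take positive weights with $\sum_{j\le t}w_j\le1$. Approximating $Q$ within $\eta/2$ and $f_j$ within $\eta w_j\Lambda^{j-t}/(2B_{k-t})$ gives
\[
\log\mathcal N(\eta,\mathcal G_{t,k})\le C\left(\frac{B_{k-t}}\eta\right)^\alpha\sum_{j=1}^t\left(\frac{\Lambda^{t-j}}{w_j}\right)^\alpha\le CD_k\eta^{-\alpha}.
\]
For the last inequality, use $w_j=1/(2j^2)$ and $B_{k-t}\le C\Lambda^{k-t}$ when $\Lambda>1$. Use $w_j=1/t$ and $B_{k-t}\le Ck$ when $\Lambda=1$.

\paragraph{Step 3. Least squares.}
Let $\widehat\mu_{t,k}$ minimize the training average of $\mathbf1\{A_t=1\}\{Y_k-g(S_t)\}^2$ over a minimal $\delta_k$-net $\mathcal G\subset\mathcal G_{t,k}$. Put
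\[
Z_g=\mathbf1\{A_t=1\}\{(Y_k-g)^2-(Y_k-\mu_{t,k})^2\},
\]
and let $\bar Z_g$ be its training average. We have $\E Z_g=\E[e_t(g-\mu_{t,k})^2]$, $|Z_g|\le4$ and $\E Z_g^2\le16\,\E Z_g$. Bernstein's inequality gives $\Pr(\E Z_g-2\bar Z_g>x)\le e^{-cnx}$ for $x>0$. A union bound and integration yield
\[
\tfrac14\E\|\widehat\mu_{t,k}-\mu_{t,k}\|_2^2\le2\min_{g\in\mathcal G}\E Z_g+\frac{C(1+\log|\mathcal G|)}n\le2\delta_k^2+\frac{CD_k\delta_k^{-\alpha}}n .
\]
This is at most $C\delta_k^2$ if $\delta_k<1$, and the claim is trivial otherwise. For $e_t$, regress $\mathbf1\{A_t=1\}$ over a $\delta_t$-net of $\mathcal G_{t,t}$ using all training units, and clip to $[1/4,3/4]$. The same argument applies. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1. Oracle error and truncation.}
This step follows the proof of Proposition~6 of \citet{lai}. By Cauchy--Schwarz and $\sum_{k\le j}k\gamma^{k-1}\le\kappa_j^2$,
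\begin{equation}\label{eq:kappa}
\sum_{k=1}^j\gamma^{k-1}\sqrt k\le\kappa_j^{3/2}.
\end{equation}
For fixed $k$, both $H_t$ and $H_t\mu_{t,k}$ are martingale differences in $t$, with second moments at most $3$. Writing $\psi_{t,k}=H_t(Y_k-\mu_{t,k})$, we get $\|\sum_{t\le\min(k,r)}\psi_{t,k}\|_2\le2\sqrt{3k}$. So the version of \eqref{eq:est} with true nuisances has standard deviation at most $2\sqrt3\,\kappa_T^{3/2}/\sqrt n$. By \eqref{eq:ipe} and \eqref{eq:kappa}, its absolute bias is
\[
\left|\sum_{k>r}\gamma^{k-1}\E\Bigl[Y_k\sum_{t=r+1}^kH_t\Bigr]\right|\le\sum_{k>r}\gamma^{k-1}\sqrt{3(k-r)}\le\sqrt3\,\gamma^r\kappa_{T-r}^{3/2}.
\]

\paragraph{Step 2. Nuisance error.}
Condition on a training fold, and let $\widehat\psi_{t,k}=\widehat H_t(Y_k-\widehat\mu_{t,k})$. Conditioning further on $S_t$ gives
\[
\E[\widehat\psi_{t,k}-\psi_{t,k}]=\E\bigl[(e_t/\widehat e_t-1)(\mu_{t,k}-\widehat\mu_{t,k})\bigr],
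\]
which is at most $4\|\widehat e_t-e_t\|_2\|\widehat\mu_{t,k}-\mu_{t,k}\|_2$ in absolute value. Also,
\[
\|\widehat\psi_{t,k}-\psi_{t,k}\|_2\le32\|\widehat e_t-e_t\|_2+3\|\widehat\mu_{t,k}-\mu_{t,k}\|_2 .
\]
Now average over the training fold, using Lemma~\ref{lem:nuisance} and Cauchy--Schwarz. The scoring-fold mean of $\widehat\psi_{t,k}-\psi_{t,k}$ has expected absolute value at most $C(\delta_t\delta_k+\delta_k/\sqrt n)$. Since $\delta_t\ge n^{-1/2}$, this is at most $C\delta_t\delta_k$. Summing over $t$, $k$ and the two folds completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Le Cam's method in the following form. Suppose two priors are supported on systems with $\Theta=0$ and $\Theta=\theta$, and a $\chi^2$ divergence between the resulting laws of the sample is at most one. Their total variation distance is then at most $1/2$, so $\Risk\ge|\theta|/4$. Below, $\iota$ denotes the first coordinate vector, in $\mathbb R^m$ or $\mathbb R^d$ as appropriate.

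\paragraph{Step 1. An auxiliary experiment.}
Fix $t_0\le T$, and set
\[
\kappa=\kappa_{T-t_0+1},\qquad\tau=\lceil\kappa/2\rceil,\qquad t_1=t_0+\tau-1\le T.
\]
We call periods $t_0,\ldots,t_1$ the block. Take
\[
0<\delta\le c_0\le\min\left\{\frac12,\frac{\Lambda-1}{\Lambda+1}\right\},\qquad \beta=\frac\delta{\sqrt\tau},\qquad 0\le b\le\frac12 .
\]
Let $W$ be a fair sign. Given $W$, let $A_{t_0},\ldots,A_{t_1},Y_{t_1}$ be independent signs, where each action has mean $\beta W$ and the outcome has mean $bW$. By Bayes' rule, $M_t=\E[W\mid A_{t_0},\ldots,A_{t-1}]$ satisfies
\[
M_{t_0}=0,\qquad M_{t+1}=F(M_t,A_t),\qquad F(v,a)=\frac{v+\beta a}{1+\beta av}.
\]
The map $F(\cdot,a)$ preserves $[-1,1]$ and has Lipschitz constant $(1+\beta)/(1-\beta)\le\min\{\Lambda,3\}$. The increments of the martingale $M_t$ have conditional second moment $\beta^2(1-M_t^2)^2/(1-\beta^2M_t^2)\le\beta^2$. The same calculation with $b$ in place of $\beta$ applies on observing $Y_{t_1}$. With $R=\E[W\mid A_{t_0},\ldots,A_{t_1},Y_{t_1}]$, we obtain
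\begin{equation}\label{eq:posterior}
\E M_t^2\le\delta^2\quad(t\le t_1+1),\qquad \E R=0,\qquad\E R^2\le\delta^2+b^2.
\end{equation}

\paragraph{Step 2. A system with a causal effect.}
We define a system $P^b$ that reproduces the law of these actions and this outcome without $W$. Covariates up to period $t_1$ are drawn independently of the past, from laws chosen later. Actions outside the block are fair signs, and outcomes before $t_1$ are zero.

The state is zero through period $t_0$. In periods $t_0+1,\ldots,t_1$ the update is $F(u_1,a)\iota$, so $U_t=M_t\iota$ in the block. There the action has mean $\beta u_1$, and $Y_{t_1}$ is a sign with mean $bF(u_1,a)$. For $t\ge t_1$, let $X_{t+1}=Y_t\iota$ and $U_{t+1}=X_{t+1,1}\iota$, and let $Y_{t+1}$ be a sign with mean $U_{t+1,1}$. Thus $Y_k=Y_{t_1}$ for $k\ge t_1$. This system satisfies Assumption~\ref{as:state}.

Only actions in the block contribute to \eqref{eq:ipe}. For these, $H_t=(A_t-\beta M_t)/(1+\beta M_t)$. Computing in the auxiliary experiment and using \eqref{eq:posterior},
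\[
\E[H_tY_{t_1}]=b\,\E[H_tW]=b\beta\,\E\left[\frac{1-M_t^2}{1+\beta M_t}\right]\ge b\beta\,\frac{1-\delta^2}{1+\beta}\ge\frac{b\beta}2.
\]
Also $\sum_{k=t_1}^T\gamma^{k-1}=\gamma^{t_0-1}(\kappa-\kappa_{\tau-1})\ge\gamma^{t_0-1}\kappa/2$, because $\kappa_{\tau-1}\le\tau-1\le\kappa/2$. Summing over the $\tau$ actions gives
\begin{equation}\label{eq:gap}
\Theta(P^b)\ge\tfrac16\gamma^{t_0-1}b\,\delta\,\kappa^{3/2},\qquad\Theta(P^0)=0.
\end{equation}

To obtain the first term of the theorem, take $t_0=1$, $\delta=c_0$, $b=1/(2\sqrt n)$, and zero covariates through $t_1$. The likelihood ratio of $P^b$ to $P^0$ is $1+bM_{t_1+1}Y_{t_1}$. The $\chi^2$ divergence for $n$ trajectories is therefore at most $(1+b^2)^n-1<1$, and \eqref{eq:gap} gives $\Risk\ge c\kappa_T^{3/2}/\sqrt n$. The two systems share their policy and their updates, which proves the last assertion of the theorem.

\paragraph{Step 3. Systems with no causal effect.}
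Now fix $T_0\le t_0\le T$. With $\delta_{t_0}$ as in \eqref{eq:delta}, set
\[
\delta=b=c_0\delta_{t_0},\qquad\zeta=2\delta\Lambda^{T_0-t_0}\le2c_0,\qquad\ell=2+\lceil ms/d\rceil,
\]
so that $T_0=m+\ell+1$. Fix an integer $p\ge\max\{\ell,1/(\Lambda-1)\}$. Let $h=C_1\zeta^{1/s}$ for a constant $C_1$ chosen below, and take $c_0$ small enough that $h\le1$ and $4p\zeta\le1$. Define the grids
\[
\mathcal Z=(4p\zeta\mathbb Z)\cap[-\tfrac12,\tfrac12],\qquad\mathcal V=(h\mathbb Z^d)\cap\mathcal X.
\]
Then $J=|\mathcal Z|^m\asymp\zeta^{-m}$ and $N=|\mathcal V|\asymp\zeta^{-d/s}$, with constants that do not depend on $c_0$. For tables $\xi_j:\mathcal Z^m\times\mathcal V\to\{-1,1\}$, $j=1,\ldots,\ell$, we build a system $P_\xi$ in four stages.

\emph{(I) Choosing an address.} In period $j\le m$, let $X_j=Z_j\iota$ with $Z_j$ uniform on $\mathcal Z$. The update overwrites coordinate $j$ of the state by $x_1$. Thus $U_m=Z=(Z_1,\ldots,Z_m)$.

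\emph{(II) Reading the tables.} In period $m+j$, for $j\le\ell$, let $X_{m+j}$ be uniform on $\mathcal V$ and use the update
\[
\Pi(u)+\zeta\iota\sum_{z\in\mathcal Z^m}\sum_{v\in\mathcal V}\mathbf1\{\xi_j(z,v)=-1\}\,
\varphi\!\left(\frac{\|u-z\|_\infty}{p\zeta}\right)\psi\!\left(\frac{x-v}h\right).
\]
Here $\Pi$ clips each coordinate to $[-3/4,3/4]$, and $\varphi(y)=\min\{1,(2-y)_+\}$. The function $\psi$ is a fixed smooth $[0,1]$-valued bump supported in $(-1/2,1/2)^d$, with $\psi(0)=1$.

At most one summand is nonzero at any point, so the sum equals the maximum of its terms. Hence the update takes values in $\mathcal U$ and has Lipschitz constant at most $1+1/p\le\Lambda$ in $u$. Its $C^s$ norm in $x$ is at most $1+C\zeta h^{-s}$, which is at most $L$ for large enough $C_1$. Along a trajectory the state stays within $\ell\zeta\le p\zeta\le1/4$ of $Z$. So the update adds $\zeta\iota$ if $\xi_j(Z,X_{m+j})=-1$, and otherwise leaves the state unchanged.

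\emph{(III) Extracting and magnifying a sign.} In period $T_0$ apply the $1$-Lipschitz map $u\mapsto\{\zeta/2-\operatorname{dist}(u_1,2\zeta\mathbb Z)\}\iota$. Since $Z_1\in2\zeta\mathbb Z$, this gives
\[
U_{T_0}=\frac\zeta2W_\xi\,\iota,\qquad W_\xi=\prod_{j=1}^\ell\xi_j(Z,X_{m+j}).
\]
In periods $T_0+1,\ldots,t_0$, multiply the state by $\Lambda$ and clip to $\mathcal U$. Then $U_{t_0}=\delta W_\xi\iota$.

\emph{(IV) Confounding.} Keep the state fixed through $t_1$. In the block, the action has mean $\tau^{-1/2}$ times $u_1$ clipped to $[-1/2,1/2]$. The outcome $Y_{t_1}$ is a sign with mean $u_1$. Along a trajectory these means are $\beta W_\xi$ and $bW_\xi$.

Covariates in periods $T_0,\ldots,t_1$ are zero, and everything else is as in Step~2. Each $P_\xi$ satisfies Assumption~\ref{as:state}. Actions enter neither its updates nor its transition kernels, so $\Theta(P_\xi)=0$.

\paragraph{Step 4. The systems are hard to distinguish.}
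Give $P^b$ the same covariate laws through $t_1$. Under $P_\xi$ and given these covariates, the block follows the auxiliary experiment conditioned on $W=W_\xi$. Bayes' rule gives
\[
\frac{dP_\xi}{dP^b}=1+W_\xi R .
\]
Under $P^b$, the variable $R$ is independent of these covariates, with mean zero and $\nu=\E R^2\le2\delta^2$.

Draw all table entries as independent fair signs, and let $\xi'$ be an independent copy of $\xi$. The variables $\bar\xi_{j,z}=N^{-1}\sum_v\xi_j(z,v)\xi'_j(z,v)$ are independent averages of $N$ fair signs. The divergence of the mixture $\E_\xi P_\xi^{\otimes n}$ from $(P^b)^{\otimes n}$ satisfies
\[
1+\chi^2=\E\left(1+\frac\nu J\sum_{z\in\mathcal Z^m}\prod_{j=1}^\ell\bar\xi_{j,z}\right)^n\le(\E e^K)^J,
\]
where, for any one $z$,
\[
K=\omega\,G_1G_2\prod_{j=3}^\ell\bar\xi_{j,z},\qquad G_j=\sqrt N\,\bar\xi_{j,z},\qquad\omega=\frac{n\nu}{JN}.
\]
Since $JN\asymp\zeta^{-\alpha}$ and $\delta_{t_0}^{2+\alpha}\le\Lambda^{\alpha t_0}/n$,
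\[
\omega\le Cn\delta^{2+\alpha}\Lambda^{-\alpha t_0}\le Cc_0^{2+\alpha}.
\]
For small $c_0$ we have $\omega\le1/2$, and so $|K|\le(G_1^2+G_2^2)/4$. The even moments of $G_j$ are at most those of a standard Gaussian, which gives $\E[G_j^2e^{G_j^2/4}]\le2^{3/2}$. Using $\E K=0$ and $e^K\le1+K+K^2e^{|K|}$, we find
\[
\E e^K\le1+8\omega^2N^{2-\ell}.
\]
By the choice of $\ell$, $JN^{2-\ell}\le C$. Hence $1+\chi^2\le\exp(C\omega^2)\le2$ for small enough $c_0$.

Le Cam's method and \eqref{eq:gap} now give $\Risk\ge c\gamma^{t_0-1}\delta_{t_0}^2\kappa_{T-t_0+1}^{3/2}$. Maximizing over $t_0$ and averaging with the bound from Step~2 proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We have $\delta_t^2=\min\{1,\gamma_*^{T_n-t}\}$. Since $r<T_n+1$, it follows that $\delta_t^2\asymp\gamma_*^{T_n-t}$ for $t\le r$. Summing a geometric series gives $\sum_{t\le\min(k,r)}\delta_t\le C\delta_k$. The middle term of \eqref{eq:upper} is therefore at most $C\sum_{k\le T}\gamma^{k-1}\delta_k^2$.

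Suppose $\gamma\ge\gamma_0>\gamma_*$. For $k\le r$ we have $\gamma^k\delta_k^2\le C(\gamma_*/\gamma_0)^{r-k}\gamma^r\delta_r^2$, so these terms contribute at most $C\gamma^r\delta_r^2$. If $r<T$, then $\delta_r=1$ and the remaining terms sum to $\gamma^r\kappa_{T-r}$. This proves the upper bound in \eqref{eq:main}. If $r\ge T_0$, the lower bound is Theorem~\ref{thm:lower} with $t=r$. If $r<T_0$, then $n\le\Lambda^{\alpha T_0}$. The second term of \eqref{eq:main} is then at most a constant times the first, and Theorem~\ref{thm:lower} again suffices.

For fixed $\gamma<\gamma_*$, both $\sum_k\gamma^{k-1}\delta_k^2$ and the last term of \eqref{eq:upper} are at most $C\gamma_*^{T_n}=Cn^{-2/(2+\alpha)}$. Theorem~\ref{thm:lower} with $t=T_0$ gives the matching lower bound. \qed

\subsection{Proof of Proposition~\ref{prop:escape}}

For (i), the sample mean of $\sum_kY_k\sum_{t\le k}H_t$ is unbiased. By \eqref{eq:kappa}, its standard deviation is at most $\sqrt3\,T^{3/2}/\sqrt n$.

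For (ii), regress $\mathbf1\{A_t=1\}$ on $U_t$ over an $n^{-1/(2+m)}$-net of $\Lip_L$, and clip to $[1/4,3/4]$. The entropy bound $C\eta^{-m}$ and Step~3 of the proof of Lemma~\ref{lem:nuisance} give $\E\|\widehat e_t-e_t\|_2\le Cn^{-1/(2+m)}$. Use the resulting cross-fitted weights in the estimator from (i). Since $|\widehat H_t-H_t|\le16|\widehat e_t-e_t|$, this adds at most $CT^2n^{-1/(2+m)}$ to the error.

For (iii), apply Theorem~\ref{thm:upper} with $r=T$, and bound the double sum by $T^2\delta_T^2\le(T^{3+3\alpha}/n)^{2/(2+\alpha)}$. \qed

\subsection{Proof of Theorem~\ref{thm:mixing}}

\paragraph{Step 1. The model and the effect.}
Write $w=\cos(2\pi u)$. For $t\ge t_0$, \eqref{eq:mixing} gives
\[
e_t(u)=\frac12+\frac w4,\qquad\E[Y_t\mid U_t=u,A_t=a]=-\frac{\sigma w}{2+aw}.
\]
Thus $e_t\in[1/4,3/4]$ is $(\pi/2)$-Lipschitz, and the kernel is $2\pi$-Lipschitz in total variation. Assumption~\ref{as:state} holds because $L\ge7$.

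Actions do not affect later periods, so only terms with $k=t\ge t_0$ contribute to \eqref{eq:ipe}. For these, $U_t$ is uniform and $\E Y_t=0$. Therefore
\[
\E[H_tY_t]=-\sigma\int_0^1\frac{\cos(2\pi u)}{2+\cos(2\pi u)}\,du=\sigma\left(\frac2{\sqrt3}-1\right).
\]

\paragraph{Step 2. A prior on the first two updates.}
Let $K=\lfloor c_12^{t_0/s}\rfloor$. Divide $\mathcal X$, up to a null set, into $N=(2K)^d$ cells $K^{-1}(j+[0,1)^d)$ with $j\in\mathbb Z^d$. Fix a smooth $\psi$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. For $l=1,2$, set
\[
g_l(x)=x_1+2^{l-t_0}G_l(x),\qquad G_l(x)=\sum_j\xi_{l,j}\psi(Kx-j),
\]
where the sum is over cells and the $\xi_{l,j}$ are independent and uniform on $[0,1]$. The supports have bounded overlap, so $\|G_l\|_{C^s}\le CK^s$. Hence $\|g_l\|_{C^s}\le7$ for small enough $c_1$. If $c$ in the theorem is small enough, then $n\le c2^{t_0d/s}$ implies $K\ge1$ and $4e3^dn/N\le1/10$.

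For unit $i$ and $t\ge t_0$,
\begin{equation}\label{eq:phase}
U_{i,t}=\sum_{k=1}^t2^{t-k}X_{i,k,1}+2^{t-t_0}\Phi_i\bmod1,\qquad\Phi_i=G_1(X_{i,1})+G_2(X_{i,2}).
\end{equation}

\paragraph{Step 3. The phases are independent with high probability.}
Call two distinct units $l$-neighbors if the indices of their period-$l$ cells differ by at most one in every coordinate. Let $\mathcal E$ be the event that every nonempty set $I$ of units contains a unit which, for some $l\in\{1,2\}$, has no $l$-neighbor in $I$.

Fix $I$ with $|I|=v\ge2$. A graph without isolated vertices has a dominating set containing at most half of its vertices: take the smaller color class of a spanning forest. There are at most $2^v$ candidates for this set. Given the cells of its members, each other unit independently neighbors one of them with probability at most $3^dv/N\le1$. So the probability that every unit of $I$ has an $l$-neighbor in $I$ is at most $2^v(3^dv/N)^{v/2}$. The two periods are independent, and therefore
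\[
\Pr(\mathcal E^c)\le\sum_{v=2}^n\binom nv4^v\left(\frac{3^dv}N\right)^v\le\sum_{v\ge2}\left(\frac{4e3^dn}N\right)^v\le\frac1{90}.
\]

Condition on covariates for which $\mathcal E$ holds. Let $z\in\mathbb Z^n$ be nonzero, with support $I$. Choose $i\in I$ with no $l$-neighbor in $I$, and let $j$ index its period-$l$ cell. The variable $\xi_{l,j}$ enters $\Phi_i$ with coefficient one, and enters no other phase with index in $I$. Integrating over it gives $\E\exp(2\pi\sqrt{-1}\sum_{i'}z_{i'}\Phi_{i'})=0$. All nontrivial Fourier coefficients thus vanish, so $\Phi_1,\ldots,\Phi_n$ are independent and uniform modulo one.

\paragraph{Step 4. Averaging over the phases.}
By \eqref{eq:mixing} and \eqref{eq:phase}, the likelihood of one trajectory, relative to uniform covariates and independent fair signs, has the form
\[
\prod_{j=0}^{T-t_0}\bigl\{1+b_j\cos\bigl(2\pi(2^j\Phi_i+\theta_j)\bigr)\bigr\},
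\]
where $b_j$ and $\theta_j$ depend only on $\sigma$ and the observations. No nonempty signed sum of distinct powers of two is zero. Expanding the product therefore shows that its integral over $\Phi_i\in[0,1]$ equals one.

Let $Q$ be the law of a sample in which all covariates are uniform and all actions and outcomes are fair signs, all independent. For either $\sigma$, we have shown that the prior mixture agrees with $Q$ on $\mathcal E$. It is thus within $1/90$ of $Q$ in total variation. Under $Q$, any rule fails to output $\sigma$ with probability at least $1/2$ for one of the two values of $\sigma$. For that value, its error probability averaged over $(g_1,g_2)$ is at least $1/2-1/90>0.48$. \qed

\end{document}
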